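# Half of the Package Optimum: Optimal Insertion-Only Reference Writers for Budgeted Memory Writing

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory writer sees experiences one at a time and may keep one representation of each, subject to a storage budget. For monotone submodular utility, the MemAudit reference writer guarantees $(1-\varepsilon)/4$ of the optimum when no representation costs more than half the budget $B$. We raise this guarantee to the optimal $1/2-\varepsilon$ for integer costs, with no size restriction, using $B^{O(1/\varepsilon)}$ deterministic insertion-only runs for fixed $\varepsilon$. For real costs and a constant-factor estimate of the optimum, constantly many runs give $1/3-\varepsilon$. They give $1/2-\varepsilon$ if items are small or the budget may be exceeded by a factor $1+\varepsilon$. For small items, a randomized writer reaches $1/2-\varepsilon$ with a number of stores polynomial in $1/\varepsilon$ and logarithmic in the stream length. Finally, approaching $1/2$ under an exact budget requires retaining $\Omega(\log B)$ candidates, even when feasible stores have constant size. The budget and the one-representation rule are therefore strictly harder together than either is alone.

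## 1 Introduction

An agent with persistent memory must decide what to write before it knows what will be asked. Each experience offers several representations of different lengths, and an early choice changes the value of every later one. Bhargava and Sobral Barrento [1] model this task as monotone submodular maximization under a storage budget and a one-representation-per-experience rule. Their reference writer, grouped value-threshold (GVT), runs one insertion-only store per density threshold and returns the best. If every cost is at most $B/2$ and the grid contains a suitable threshold, it keeps $(1-\varepsilon)/4$ of the optimum [1, Theorem 5].

This paper shows that the right constant is $1/2$, and that attaining it under an exact budget depends on how precisely costs are specified. A single threshold pays three times in the GVT analysis: for the value already stored, for choosing the wrong representation, and for rejecting low-density candidates. Our writers vary the price of storage along the stream so that one copy of the stored value covers the last two charges together.

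**Contributions.** (i) We give a deterministic $(1/2-\varepsilon)$ writer for arbitrary integer costs, with companion guarantees for real costs (Theorem 5). (ii) For small items, we make the dependence on $1/\varepsilon$ polynomial through a fixed-point rule on populations of stores (Theorem 6). (iii) We prove that bounded memory cannot approach $1/2$ when costs are arbitrarily precise (Theorem 8).

| Writer | Costs | Ratio | Stores, given an estimate of OPT |
|---|---|---|---|
| GVT [1] | real, at most $B/2$ | $(1-\varepsilon)/4$ | $O(1/\varepsilon)$ |
| Theorem 5(a) | integer | $1/2-\varepsilon$ | $O_\varepsilon(1)\,B^{O(1/\varepsilon)}$ |
| Theorem 5(b) | real, at most $\beta B$, any $\beta\le1$ | $\max\{\frac13,\frac{1-\beta}2\}-\varepsilon$ | $O_\varepsilon(1)$ |
| Theorem 5(c) | real, output may cost $(1+\varepsilon)B$ | $1/2-\varepsilon$ | $O_\varepsilon(1)$ |
| Theorem 6 | real, at most $(\varepsilon/37)^4B$ | $1/2-\varepsilon$ | $\mathrm{poly}(1/\varepsilon)\log T$ for $T$ experiences |

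**Relation to streaming knapsack.** Without a budget, choosing the best representation of each experience gives $1/2$ [3]. Without representation choice, Hajiaghayi, Mittal, and Monemizadeh [2] recently obtained $1/2-\varepsilon$ for real costs. They store $O_\varepsilon(K)$ elements, where $K$ is the largest size of a feasible set. Theorem 5 attains the same ratio under both constraints, and Theorem 8 shows that their precision-independent memory bound cannot carry over.

## 2 Packages and Insertion-Only Writers

A package consists of disjoint groups $G_1,\dots,G_T$ of candidates, costs $0<c_u\le B$, and a normalized monotone submodular function $F$ on the union of the groups. A store $X$ is feasible if
$$c(X)=\sum_{u\in X}c_u\le B\qquad\text{and}\qquad |X\cap G_t|\le1\quad\text{for all }t.$$
Let $\mathrm{OPT}$ be the largest value of a feasible store. Write $\Delta(A\mid X)=F(X\cup A)-F(X)$. The discard choice $\bot$ has zero cost and zero marginal value. The package is fixed in advance, and its groups arrive in order.

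**Definition 1 (Insertion-only writer and width).** A writer of width $W$ holds at most $W$ feasible stores. Every store held after group $t$ has the form $X+u$, where $u\in G_t\cup\{\bot\}$ and $X$ is empty or was held before that group. The writer may query marginals of current candidates against its stores. It outputs its best final store.

A threshold grid is the special case of *independent runs*, in which stores are never copied.

Our analysis compares a store $X$ with a set $O$ through the *balance*
$$\psi(X,O)=F(X)-\Delta(O\mid X)=2F(X)-F(X\cup O).$$

**Proposition 2 (Balance inequality).** We have $F(X)\ge\frac12\big(F(O)+\psi(X,O)\big)$. For $X\subseteq Y$ and any set $P$,
$$\psi(Y,O\cup P)\ge\psi(X,O)+F(Y)-F(X)-\sum_{o\in P}\Delta(o\mid Y).\tag{1}$$

The GVT theorem assumes that its grid contains a threshold calibrated to $\mathrm{OPT}$. We similarly give the writer an estimate $V\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Each of our guarantees is proved in the additive form below, so the estimate can be removed at a logarithmic price.

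**Proposition 3 (The estimate can be removed).** Let $\alpha,\varepsilon\in(0,1)$. Suppose that on every suffix of the stream, given any upper bound $V$ on its optimum $\mathrm{OPT}'$, a writer of width $W$ obtains $\alpha\,\mathrm{OPT}'-\varepsilon V/4$. Then a writer with no estimate obtains $(\alpha-\varepsilon)\mathrm{OPT}$, with the same success probability and width $O\big(W\log\frac{2B}{\varepsilon c_{\min}}\big)$. Here $c_{\min}$ is the smallest cost.

In Sections 3 and 4 we replace $F$ by $\min\{F,V\}/V$. This preserves monotonicity and submodularity, only rescales the values of feasible stores, and ensures $0\le F\le1$. All proofs are in Appendix A.

## 3 Deterministic Reference Writer

The deterministic writer grows a tree of stores. Its parameters are a cost scale $L>0$, an accuracy $\sigma$ such that $1/\sigma\ge42$ is an integer, and an integer $0\le k\le1/\sigma$. Put
$$\delta=\sigma^3,\qquad \Phi(z)=2\left(\frac{\max\{z,0\}}{\sigma L}\right)^2.$$
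The *cost grid* consists of the multiples of $\delta^2L$ in $[0,2L]$. The *value grid* consists of the multiples of $\delta^2$ in $[0,1]$.

A node $(X,t,y)$ records a store, its creation time, and a spending counter. The root is $(\emptyset,0,0)$. Every node of depth less than $5/\delta$ launches the following probes on groups $t+1,t+2,\dots$, with ties broken in a fixed way.

- **Cap probes.** There is one for each grid cost $a$ and grid value $v$. It waits for the first candidate $u$ with $c_u\le a$ and $\Delta(u\mid X)\ge v$. If $u\in G_s$, it creates the child $(X+u,s,y)$ and stops.
- **Exact probes.** These are cap probes with $a\in\{1,\dots,B\}$. They are launched only if the path to the node used fewer than $k$ exact probes.
- **Priced probes.** There is one for each grid cost $b$. It starts with $Y=X$ and its own copy of $y$. From each $G_s\cup\{\bot\}$ it picks a maximizer of
$$\Delta(u\mid Y)-\big[\Phi(y+c_u-b)-\Phi(y-b)\big],\tag{2}$$
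inserts it into $Y$, and adds its cost to $y$. It creates a child $(Y,s,y)$ whenever $F(Y)$ has grown by at least $\delta^2$ since its last child, or since its start if it has none.

In a priced probe, $b$ guesses how much the optimum has spent on small items so far. Storage becomes expensive when the writer's spending runs ahead of that guess.

**Proposition 4 (The tree tracks every store).** Let $O$ be feasible. Let $E\subseteq O$ consist of at most $k$ candidates of integer cost, and suppose $c(O\setminus E)\le L$. Then some node has a store $X$ with
$$F(X)\ge\tfrac12F(O)-21\sigma,\qquad c(X)\le c(O)+2\sigma L.$$

A node is described by the probes and child indices on its path. There are at most $B^k(1/\sigma)^{O(1/\sigma^3)}$ possible descriptions. Each can be executed by a single insertion-only run, which halts if an insertion would exceed the budget. Every feasible node is thus the final store of an independent run, exactly as in a threshold grid.

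**Theorem 5 (Optimal package-oracle guarantee).** Let $0<\varepsilon<1/2$. There is a constant $C_\varepsilon=2^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ such that, given $V$, the best of a family of deterministic, independent, insertion-only runs has the following guarantees.

**(a)** If $B$ and all costs are integers, $C_\varepsilon B^{O(1/\varepsilon)}$ runs give a feasible store with
$$F(X)\ge(1/2-\varepsilon)\,\mathrm{OPT}.$$

**(b)** For real costs at most $\beta B$, where $\beta\le1$, $C_\varepsilon$ runs give a feasible store with
$$F(X)\ge\Big(\max\Big\{\frac13,\frac{1-\beta}2\Big\}-\varepsilon\Big)\mathrm{OPT}.$$

**(c)** For real costs, if stores may cost $(1+\varepsilon)B$, then $C_\varepsilon$ runs give $F(X)\ge(1/2-\varepsilon)\mathrm{OPT}$.

## 4 Small-Item Packages

The tree is exponential in $1/\varepsilon$ because it enumerates spending histories. One would prefer to search for a single price at which greedy selection just exhausts the budget. Such a price need not exist, since changing one early choice can change all later marginals. We restore continuity by working with populations of stores, which can be mixed.

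Scale $B$ to $1$ and set
$$\sigma=\frac1{\lceil36/\varepsilon\rceil},\qquad\delta=\sigma^4,\qquad m=\frac{1-3\sigma}{\delta},\qquad N=\left\lceil72\,\sigma^{-12}\ln\frac{3(T+1)}{\sigma^{9}}\right\rceil.$$
Assume that all costs are at most $\delta$. The writer has levels $0,\dots,m$. Level $j$ has a price $\lambda_j$ and $N$ *particles*, and represents the budget $j\delta$.

A particle has a counter $z\in[0,2]$. While $z\le1$ it is *live* and holds a store of cost $z$. Otherwise it is *dead*, holds nothing, and has all marginals equal to zero. To *offer* $u$ to a particle is to set $z\leftarrow\min\{z+c_u,2\}$ and insert $u$ if the particle remains live. Initially all stores are empty, $\lambda_0=1/\sigma$, and all other prices are zero.

When $G_t$ arrives, let $\bar\Delta_j(u)$ be the average marginal of $u$ at level $j$. Every particle of level $0$ is offered the same maximizer of $\bar\Delta_0(u)-\lambda_0c_u$ over $G_t\cup\{\bot\}$. The price $\lambda_0$ never changes. Each level $j\ge1$ is updated from the old state as follows.

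1. For $\theta\in[0,1]$, define $\bar\Delta^\theta=(1-\theta)\bar\Delta_j+\theta\bar\Delta_{j-1}$ and $\lambda^\theta=(1-\theta)\lambda_j+\theta\lambda_{j-1}$.
2. Find $\theta$ and a distribution $\pi$ on the maximizers of $\bar\Delta^\theta(u)-\lambda^\theta c_u$ over $G_t\cup\{\bot\}$ such that
$$\mathbb E_{u\sim\pi}\,c_u=\theta\delta.\tag{3}$$
3. Set $\lambda_j\leftarrow\lambda^\theta$. Independently for each $i$, replace particle $i$ with probability $\theta$ by a copy of the old particle $i$ of level $j-1$. Then offer particle $i$ an independent draw from $\pi$, whether or not it was replaced.

Equation (3) says that a level spends exactly the budget it frees by copying from the level below. A solution always exists. It can be read off the upper envelope of $|G_t|+1$ lines in $\theta$.

**Theorem 6 (Polynomial width for small items).** Let $0<\varepsilon<1/2$ and suppose every cost is at most $(\varepsilon/37)^4B$. Given $V$ and $T$, this writer has width $O(\varepsilon^{-16}\log(T/\varepsilon))$. With probability at least $1-\varepsilon$, its output satisfies $F(X)\ge(1/2-\varepsilon)\mathrm{OPT}$.

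## 5 Worst-Case Stress Packages

Our impossibility results apply beyond insertion-only writers. An *$N$-candidate algorithm* retains at most $N$ candidates after each group. It evaluates $F$ only on sets of retained and current candidates, and outputs a feasible subset of those finally retained. It may be randomized, know $\mathrm{OPT}$, and use unlimited computation and auxiliary memory. If feasible stores have at most $K$ members, a writer of width $W$ is a $WK$-candidate algorithm.

The barrier at $1/2$ is known for streaming algorithms [4]. We record a short grouped version because the next theorem reuses its construction.

**Proposition 7 (One half cannot be exceeded).** For all $K,N\ge1$ and every $N$-candidate algorithm, there is a package with $K$ groups, unit costs, and $B=K$ on which the expected output value is at most $(1/2+1/K)\mathrm{OPT}$.

The ratios in Theorems 5(a) and 6 are therefore optimal among writers whose width does not depend on the group sizes.

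**Theorem 8 (Precise costs rule out one half).** For every $N\ge1$ and every $N$-candidate algorithm, there is a package on which the expected output value is at most
$$\big(\tfrac12-5\cdot10^{-6}\big)\mathrm{OPT}.$$
The package has integer costs at most $B/2$, a budget depending only on $N$ with $\log B=O(N)$, and feasible stores of at most $10^6+3$ candidates.

Thus some dependence on $B$ is necessary in Theorem 5(a), and the budget slack in Theorem 5(c) cannot be removed.

The construction begins with many similar groups of decreasing cost. A later cost reveals which two of them the optimum used. By then the algorithm holds only earlier candidates, which no longer fit, and later candidates, which overlap too much with the rest of the stream.

## 6 Related Work

**Streaming submodular selection.** Threshold grids give $1/2-\varepsilon$ under a cardinality constraint [7], and Proposition 3 uses the lazy guessing technique of that paper. For a knapsack, the ratio $2/5-\varepsilon$ [5] was improved to $1/2-\varepsilon$ in [2], with a memory constant obtained from Ramsey's theorem. For a matroid whose elements arrive in arbitrary order, the ratio is about $0.3178$ [8]. This is optimal with near-linear memory even for partition matroids [2], so arrival by groups is an essential feature of our setting.

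**Selection with labels.** Choosing one representation per experience is a special case of monotone $k$-submodular maximization, with label-dependent costs. Pham et al. [11] give single-pass algorithms under a budget. Spaeh, Ene, and Nguyen [9] obtain about $0.3178$ for large per-label budgets and extend their method to small-item knapsacks. For a common cardinality constraint, they credit Nguyen and Thai [10] with $1/2-\varepsilon$. We know of no earlier single-pass $1/2-\varepsilon$ guarantee that combines representation choice with nonuniform costs.

**Techniques.** Branching on a guessed marginal and waiting for the first matching element follows Huang, Kakimura, Mauras, and Yoshida [6]. Convex spending penalties are standard in online primal–dual methods [12], and the quadratic potential is in the spirit of Blackwell approachability [13]. Copying particles resembles "go with the winners" [14]. Proposition 7 uses a triangular construction in the style of [15]. Blocks with tiny cost differences appear in [2] in a lower bound for non-monotone objectives with limited queries. Theorem 8 concerns monotone objectives and does not limit the number of queries.

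## 7 Scope and Limitations

Like GVT, these writers use exact marginals. Their widths are far too large for deployment, and we have not optimized the constants.

Two quantitative gaps remain. For unrestricted real costs, an exact budget, and constant width, the best ratio lies between $1/3$ and $1/2-5\cdot10^{-6}$. For integer costs and small fixed $\varepsilon$, the width needed for $1/2-\varepsilon$ lies between $\Omega(\log B)$ and $B^{O(1/\varepsilon)}$. The objective in Theorem 8 is monotone submodular, but we do not claim that it has the concave-over-modular form used in the MemAudit packages.

## References

[1] N. Bhargava and R. Sobral Barrento. MemAudit: An exact package-oracle evaluation protocol for budgeted long-term LLM memory writing. arXiv:2605.02199, 2026.

[2] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

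[3] M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[4] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

[5] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 2021.

[6] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

[7] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. *KDD*, 2014.

[8] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. Streaming submodular maximization under matroid constraints. arXiv:2107.07183, 2021.

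[9] F. Spaeh, A. Ene, and H. L. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013, 2023.

[10] L. Nguyen and M. T. Thai. Streaming $k$-submodular maximization under noise subject to size constraint. *ICML*, 2020.

[11] C. V. Pham et al. Streaming algorithms for budgeted $k$-submodular maximization problem. arXiv:2109.08863, 2021.

[12] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal–dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[14] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[15] R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

## Appendix A: Deferred Proofs

### Proof of Proposition 2

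The first claim follows from $F(X\cup O)\ge F(O)$. Monotonicity and submodularity give $\Delta(O\cup P\mid Y)\le\Delta(O\mid X)+\sum_{o\in P}\Delta(o\mid Y)$, which is (1). ∎

### Proof of Proposition 3

Assume $\mathrm{OPT}>0$. Let $M_t$ and $d_t$ be the largest singleton value and the largest singleton density in the first $t$ groups. While processing $G_t$, keep one copy of the writer for each power of two in $[M_t,4d_tB/\varepsilon]$. Both endpoints are nondecreasing, so each copy is started once and discarded at most once. Since $d_t\le M_t/c_{\min}$, the width is as claimed.

Consider the power of two $V\in[\mathrm{OPT},2\,\mathrm{OPT})$. Its copy is eventually started because $\mathrm{OPT}\le d_TB$. It is never discarded because $M_t\le\mathrm{OPT}$. Every candidate it missed has singleton density below $\varepsilon V/(4B)$, so its suffix has optimum at least $\mathrm{OPT}-\varepsilon V/4$. It therefore obtains at least $\alpha\,\mathrm{OPT}-\varepsilon V/2\ge(\alpha-\varepsilon)\mathrm{OPT}$. ∎

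### Proof of Proposition 4

**Blocks.** List $O$ in arrival order. Each member of $E$, and each other member of cost above $\delta L$, forms a *single block*. Cut the remaining members into consecutive *batches*. A batch ends when its cost reaches $\delta L$, when the next member is a single block, or when $O$ ends.

The single blocks outside $E$ and the batches of cost at least $\delta L$ number at most $1/\delta$ together. Every other batch precedes a single block or ends $O$. Hence there are at most $2k+2/\delta+1\le5/\delta$ blocks.

Round the cost of every block outside $E$ up to the cost grid. This adds at most $5\delta L$ in total. The rounded batch costs $\gamma$ satisfy
$$\gamma\le2\delta L,\qquad\sum\gamma\le2L.\tag{4}$$
Let $\kappa=4/(\sigma L)^2$. The derivative $\Phi'$ is nonnegative, nondecreasing, and $\kappa$-Lipschitz.

**Invariant.** Let $O_j$ be the union of the first $j$ blocks. Let $a_j$ and $b_j$ be the total rounded costs of its single blocks and of its batches, respectively. Put $e_j=2j\delta^2+2\kappa\sum\gamma^2$, summing over those batches.

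We find a node $(X,t,y)$ of depth at most $j$, created no later than the last group meeting $O_j$, whose path uses $|E\cap O_j|$ exact probes, and such that
$$\psi(X,O_j)\ge\Phi(y-b_j)-e_j,\qquad c(X)\le a_j+y.\tag{5}$$
The root works for $j=0$. In the inductive step, every member of the next block arrives after time $t$.

**A single block $\{o\}$.** Let $v$ be $\Delta(o\mid X)$ rounded down to the value grid. If $o\in E$, use the exact probe with cap $c_o$. Otherwise use the cap probe with the rounded cost of $o$. Since $o$ qualifies, the probe fires on some $u$ no later than the group of $o$. We have $\Delta(u\mid X)\ge\Delta(o\mid X+u)-\delta^2$. By (1), the child satisfies (5).

**A batch $P$ of rounded cost $\gamma$.** Use the priced probe with $b=b_j$, which lies in the grid by (4). Let $(Y,y^+)$ be its state after the last group meeting $P$, and put $z=y^+-b$. For each group $s$ that it has processed, let $r_s\ge0$ be the maximum in (2). Telescoping gives
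$$\sum_sr_s=F(Y)-F(X)-\Phi(z)+\Phi(y-b).$$
If $o\in P\cap G_s$, then $o$ was available in (2). Submodularity and the convexity of $\Phi$ give
$$\Delta(o\mid Y)\le r_s+c_o\,\Phi'(z+\gamma).$$
Distinct members of $P$ lie in distinct groups, and $c(P)\le\gamma$. Moreover,
$$\gamma\Phi'(z+\gamma)\le\gamma\Phi'(z-\gamma)+2\kappa\gamma^2\le\Phi(z)-\Phi(z-\gamma)+2\kappa\gamma^2.$$
Combining these three displays,
$$F(Y)-F(X)-\sum_{o\in P}\Delta(o\mid Y)\ge\Phi(z-\gamma)-\Phi(y-b)-2\kappa\gamma^2.$$
By (1) and (5), it follows that $\psi(Y,O_{j+1})\ge\Phi(y^+-b_{j+1})-e_j-2\kappa\gamma^2$.

Let $(X',t',y')$ be the last child that the probe has created by this time, or the current node if there is none. Then $X'\subseteq Y$ and $F(Y)-F(X')<\delta^2$, so $\psi(X',O_{j+1})\ge\psi(Y,O_{j+1})-2\delta^2$. Also $y'\le y^+$ and $c(X')-y'=c(X)-y$. Since $\Phi$ is nondecreasing, this node satisfies (5).

**Conclusion.** By (4), the final error is at most
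$$10\delta+8\kappa\delta L^2=10\delta+32\sigma\le42\sigma\le1.$$
Thus $\psi(X,O)\ge-42\sigma$, and Proposition 2 gives the value bound. Since $\psi\le1$, (5) also gives $\Phi(y-b_j)\le2$, that is, $y\le b_j+\sigma L$. Therefore $c(X)\le c(O)+5\delta L+\sigma L\le c(O)+2\sigma L$. ∎

### Proof of Theorem 5

Put $r=\lceil4/\varepsilon\rceil$ and $\sigma=1/(42r)$. In normalized units $\mathrm{OPT}\le1$, and it suffices to prove each ratio with additive error $1/r$.

Let $O$ be optimal. Give each $o\in O$ the weight $\omega(o)$ equal to its marginal value against the earlier members of $O$. These weights sum to $\mathrm{OPT}$, and submodularity gives
$$F(O\setminus D)\ge\mathrm{OPT}-\omega(D)\qquad\text{for all }D\subseteq O.$$

**(a)** Use a tree with $k=r$ for every power of two $L\in[1,2B]$.

If $|O|\le r$, apply Proposition 4 with $E=O$ and $L=1$. The resulting store has value at least $\mathrm{OPT}/2-21\sigma$. Its cost is an integer at most $B+2\sigma$, so it is feasible.

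Otherwise, sort $O$ as $o_1,o_2,\dots$ by nonincreasing cost. Let $E=\{o_1,\dots,o_r\}$ and $\ell=c(O\setminus E)\ge1$. Split $O$ into $r$ classes by index modulo $r$. For $1\le i\le r$ and $h\ge0$, the candidate $o_{i+hr}$ costs at least as much as any candidate with index in $((h+1)r,(h+2)r]$. Hence every class costs at least $\ell/r$. Some class $D$ has $\omega(D)\le1/r$.

Apply Proposition 4 to $O\setminus D$ and $E\setminus D$, with $L\in[\ell,2\ell)$. The resulting store satisfies
$$c(X)\le B-\frac{\ell}{r}+4\sigma\ell\le B,\qquad F(X)\ge\frac{\mathrm{OPT}}2-\frac1{2r}-21\sigma=\frac{\mathrm{OPT}}2-\frac1r.$$

**(b)** Use one tree with $k=0$ and $L=B$. If $c(O)\le(1-2\sigma)B$, Proposition 4 applies directly.

Otherwise, remove members of $O$ in increasing order of $\omega(o)/c_o$ until the removed set $D$ costs at least $2\sigma B$. Every prefix $D'$ of this order has $\omega(D')\le\mathrm{OPT}\,c(D')/c(O)$. Let $M$ be the largest singleton value. Applying the prefix bound to $D$, and to $D$ without its last member, gives
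$$\omega(D)\le\min\Big\{\frac{\beta+2\sigma}{1-2\sigma}\mathrm{OPT},\ M+\frac{2\sigma}{1-2\sigma}\mathrm{OPT}\Big\}\le\min\{\beta\,\mathrm{OPT},M\}+5\sigma.$$
Proposition 4, applied to $O\setminus D$, gives a feasible store of value at least
$$\tfrac12\big(\mathrm{OPT}-\min\{\beta\,\mathrm{OPT},M\}\big)-24\sigma.$$
A cap probe at the root with $a=B$ finds a singleton of value at least $M-\delta^2$. The claim follows from $\max\{M,(\mathrm{OPT}-M)/2\}\ge\mathrm{OPT}/3$.

**(c)** Apply Proposition 4 to $O$ with $k=0$ and $L=B$, and note that $2\sigma\le\varepsilon$. ∎

### Proof of Theorem 6

The choices of $\theta$ and $\pi$ depend on earlier samples. We handle this dependence with the following bound.

**Lemma 9 (Barrier bound).** Let $0<\tau\le1$, and let $(Y_t)$ be an adapted process with $Y_0\le-\tau$ and
$$Y_t\le(1-r_t)Y_{t-1}-\tau\alpha_t+\xi_t.$$
Suppose $r_t$ and $\alpha_t$ are determined by the past, with $0\le r_t\le\min\{1,2\alpha_t\}$. Given the past, suppose $\xi_t$ is an average of $N$ independent centered variables of absolute value at most $3$ and average variance at most $9\alpha_t$. Then $\Pr[Y_T>0]\le(T+1)e^{-N\tau^2/72}$.

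*Proof.* Let $\eta=N\tau/18$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{\eta\xi_t}\mid\text{past}]\le e^{9\eta^2\alpha_t/N}=e^{\eta\tau\alpha_t/2}$. Hence
$$\mathbb E[e^{\eta Y_t}\mid\text{past}]\le e^{\eta[(1-r_t)Y_{t-1}-r_t\tau/4]}\le e^{\eta Y_{t-1}}+e^{-\eta\tau/4}.$$
Thus $\mathbb E\,e^{\eta Y_T}\le(T+1)e^{-\eta\tau/4}$, and Markov's inequality applies. ∎

**The update is well defined.** Since $\sigma\ge\varepsilon/37$, all costs are at most $\delta$. Consider the set of $\theta$ for which some maximizer costs at least $\theta\delta$, and the set for which some maximizer costs at most $\theta\delta$. They are closed, cover $[0,1]$, and contain $0$ and $1$ respectively. They therefore intersect. At a common point, a mixture of two maximizers satisfies (3).

**Two families of bounds.** Put $\tau=\sigma^6$. Fix a feasible set $O$, and let $O_t$ be its part in the first $t$ groups. At time $t$, the *score* of a live particle with store $X$ is $\psi(X,O_t)+\sigma F(X)$. A dead particle has score $1+\sigma$. All scores lie in $[-1,1+\sigma]$. Let $S_j$ be the average score at level $j$, and define
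$$D_j=\lambda_j\big(j\delta-c(O_t)\big)+\sigma^3\lambda_j^2-S_j.$$
For $0\le k\le k^*=(1-2\sigma)/\delta$, let $H_{j,k}$ be the level-$j$ average of $h_k(z)=\max\{z-\sigma-k\delta,0\}$.

We show that, with probability at least $1-\sigma$, the following bounds hold at all times, both for an optimal $O$ and for $O=\emptyset$:
$$D_j\le U_j:=\sigma+j\sigma^5,\tag{6}$$
$$H_{j,k}\le W_{j,k}:=2(1-\sigma^2)^{-j}(1+\sigma^2)^{-k}+\tau(j+k).\tag{7}$$

The boundary cases hold deterministically. Every insertion at level $0$ has density at least $1/\sigma$, so its store costs at most $\sigma$ and $H_{0,k}=0$. Its selection rule and (1) give $S_0\ge-\lambda_0c(O_t)$, so $D_0\le\sigma$. Finally, $H_{j,0}\le2\le W_{j,0}$. All the other bounds hold initially with slack at least $\tau$.

Now condition on a past in which all the bounds hold. Consider the update of a level $j\ge1$ by $G_t$, and mark new values with primes.

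**Drift of the score.** Let $o$ be the member of $O\cap G_t$, or $\bot$ if there is none. Put $g=\mathbb E_\pi\bar\Delta^\theta(u)$. If a particle dies in this step, give it the *provisional score* of its store with the offered candidate inserted. For every other particle, the provisional score is the new score. Provisional scores never exceed new scores.

By (1), their average $\widetilde S$ satisfies
$$\mathbb E\widetilde S\ge(1-\theta)S_j+\theta S_{j-1}+(1+\sigma)g-\bar\Delta^\theta(o).$$
Since $\pi$ is supported on maximizers, (3) gives $g-\bar\Delta^\theta(o)\ge\lambda^\theta(\theta\delta-c_o)$. Write $d=\lambda_{j-1}-\lambda_j$ and $\xi=\mathbb E\widetilde S-\widetilde S$. We have
$$\lambda_{j-1}-\lambda^\theta=(1-\theta)d,\qquad(1-\theta)\lambda_j^2+\theta\lambda_{j-1}^2=(\lambda^\theta)^2+\theta(1-\theta)d^2.$$
Substituting into the definition of $D_j'$ yields
$$D_j'\le(1-\theta)D_j+\theta D_{j-1}+\theta(1-\theta)(\delta d-\sigma^3d^2)-\sigma g+\xi.$$
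Here $\delta d-\sigma^3d^2\le\sigma^5/4$ and $D_{j-1}\le U_j-\sigma^5$. Therefore
$$D_j'-U_j\le(1-\theta)(D_j-U_j)-\tau(\theta+g)+\xi.\tag{8}$$

To bound the variance, compare each provisional score with the score of the same old particle against $O_t$, which is determined by the past. If the particle is replaced, the two differ by at most $3$. Otherwise they differ by at most three times its marginal for the offered candidate, and that marginal is at most $1$. The average variance is thus at most $9(\theta+g)$. So (8) has the form in Lemma 9, with $r_t=\theta$ and $\alpha_t=\theta+g$.

**Drift of the counters.** Convexity, $0\le c_u\le\delta$, and (3) give
$$\mathbb E_\pi\, h_k(\min\{z+c_u,2\})\le(1-\theta)h_k(z)+\theta h_{k-1}(z).$$
Put $p_0=1-\theta$ and $p_1=\theta$. For $j,k\ge1$ it follows that
$$\mathbb EH'_{j,k}\le\sum_{a,b\in\{0,1\}}p_ap_b\,H_{j-a,k-b}.$$
Since $(1-\theta\sigma^2)(1+\theta\sigma^2)\le1$, the same average of the $W_{j-a,k-b}$ is at most $W_{j,k}-2\tau\theta$. Hence
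$$\mathbb EH'_{j,k}-W_{j,k}\le(1-\theta)^2(H_{j,k}-W_{j,k})-2\tau\theta.$$
A particle's value of $h_k$ changes by at most $2$ if it is replaced, and by at most $c_u$ otherwise. Its variance is therefore at most $4\theta+\theta\delta\le9\theta$. This is again the form in Lemma 9, with $r_t=1-(1-\theta)^2$ and $\alpha_t=\theta$.

Freeze all these processes once any bound fails, by taking $r_t=\alpha_t=\xi_t=0$ afterwards. There are at most $3/\delta^2$ processes. By Lemma 9 and the choice of $N$, the probability of any failure is at most $\sigma$.

**Conclusion.** Suppose (6) and (7) hold at the end. Recall that $\sigma\le1/72$. We have $k^*-m=\sigma^{-3}$ and $(1-\delta)^{-m}\le e$, so
$$H_{m,k^*}\le2e\,(1+\sigma^2)^{-1/\sigma^3}+2\sigma^2\le2e\cdot2^{-1/\sigma}+2\sigma^2\le3\sigma^2.$$
A dead particle has $h_{k^*}(z)>\sigma$. Thus at most a $3\sigma$ fraction of level $m$ is dead.

For $O=\emptyset$, (6) gives $\lambda_m(1-3\sigma)\le1+3\sigma$, so $\lambda_m\le2$. For optimal $O$, it then gives $S_m\ge-3\sigma\lambda_m-2\sigma\ge-8\sigma$. Some live particle therefore has score at least
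$$-\frac{8\sigma+3\sigma(1+\sigma)}{1-3\sigma}\ge-17\sigma.$$
Its store is feasible and has $\psi(X,O)\ge-18\sigma$. By Proposition 2, $F(X)\ge\mathrm{OPT}/2-9\sigma\ge\mathrm{OPT}/2-\varepsilon/4$. The width is $(m+1)N=O(\varepsilon^{-16}\log(T/\varepsilon))$. ∎

### Proof of Proposition 7

Take positive weights $w_1,\dots,w_K$ with sum $1$, and let $R_t=\sum_{s\ge t}w_s$. Take groups $C_1,\dots,C_K$ of $n$ candidates each, with an independent uniformly random *hidden* candidate $h_t\in C_t$. Let $a_t(S)=|S\cap C_t\setminus\{h_t\}|$. With $0^0=1$, define
$$Q(S)=1-\sum_{s:\,h_s\notin S}w_s\prod_{t\le s}\Big(\frac{R_{t+1}}{R_t}\Big)^{a_t(S)}.$$
This is an expected coverage value. Unit $s$ has weight $w_s$ and is covered by $h_s$. Each other member of $C_t$ independently covers each unit $s\ge t$ with probability $w_t/R_t$. Thus $Q$ is normalized, monotone, and submodular, takes values in $[0,1]$, and equals $1$ on the hidden set.

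For $S\subseteq C_1\cup\dots\cup C_t$, the terms with $s\ge t$ sum to
$$R_t\Big(\frac{R_{t+1}}{R_t}\Big)^{|S\cap C_t|}\prod_{t'<t}\Big(\frac{R_{t'+1}}{R_{t'}}\Big)^{a_{t'}(S)}.$$
So nothing observed through group $t$ depends on $h_t$. The algorithm retains $h_t$ with probability at most $N/n$.

Suppose $S$ has no hidden candidate and at most one candidate per group. The product for unit $s$ is then at least $R_{s+1}$. It is at least $R_{s+1}/R_2$ if $S$ also misses $C_1$. Since $\sum_sw_sR_{s+1}=\frac12(1-\sum_sw_s^2)$, we obtain
$$Q(S)\le\frac{1+\sum_sw_s^2}2,\qquad\text{and}\qquad Q(S)\le1-\frac{1-\sum_sw_s^2}{2(1-w_1)}\quad\text{if }S\cap C_1=\emptyset.\tag{9}$$

Now take $F=Q$, $w_s=1/K$, and $n=2K^2N$. The expected output value is at most $\frac12+\frac1{2K}+\frac{KN}n=\frac12+\frac1K$, while $\mathrm{OPT}=1$. By averaging, some fixed choice of hidden candidates satisfies the same bound. ∎

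### Proof of Theorem 8

**The stream.** Let $n=10^{12}N$ and $v=10^{-3}$. First come *head* groups $A_1,\dots,A_n$, each with $n$ candidates. Choose $i$ uniformly from $\{1,\dots,n-1\}$, and choose hidden candidates $o_1\in A_i$ and $o_2\in A_{i+1}$ uniformly. Call the other head candidates *decoys*.

Then come the *tail* groups $C_1,\dots,C_K$ of the preceding proof, with $K=10^6+1$, $w_1=v$, and the other weights equal. Here $\sum_sw_s^2=v^2+(1-v)^2v^2$, so (9) gives
$$Q(S)\le\tfrac12+v^2,\qquad\text{and}\qquad Q(S)\le\tfrac12-\tfrac12(v-v^2)\quad\text{if }S\cap C_1=\emptyset.\tag{10}$$

Set $B=3$ and assign costs as follows.

- Members of $A_j$ cost $1+4^{-j}$.
- Members of $C_1$ cost $1-4^{-i}-4^{-i-1}-4^{-n}$.
- All other tail candidates cost $10^{-6}\,4^{-n}$.

The hidden candidates together cost exactly $3$. All costs are at most $B/2$, and a feasible store contains at most two head candidates. Multiplying the costs and the budget by $10^6\,4^n$ makes them integers, with $\log B=O(N)$.

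**The objective.** Let $p=1/40$, $q=1/600$, and $M=1/p+1/q=640$. For a set $S$, let $d$ be its number of decoys. For $k=1,2$, let $d_k$ count those in groups up to and including the group of $o_k$. Define
$$\varphi(d)=\sum_{l=0}^{d-1}\big[(1-p)^l+(1-q)^l\big],\qquad P_k(S)=(1-p)^{d_k}(1-q)^{d-d_k}+(1-q)^d,$$
$$f(S)=\varphi(d)+\sum_{k:\,o_k\in S}P_k(S),\qquad g(S)=4-\sum_{k:\,o_k\notin S}P_k(S),$$
$$F=(1-Q)f+Q\,(M+g).$$
The functions $f$ and $g$ depend only on the head, and $Q$ depends only on the tail. Clearly $F(\emptyset)=0$. We check monotonicity and submodularity in four steps.

1. The function $g$ is the expected coverage of four units, so it is monotone and submodular.
2. The difference $f-g=\varphi(d)+P_1+P_2-4$ is unaffected by adding $o_1$ or $o_2$. Adding a decoy raises $\varphi$ by at least $(1-q)^d$ and lowers each $P_k$ by at most $(p+q)(1-q)^d$. Since $2(p+q)\le1$, the difference is monotone. Hence $f$ is monotone, and $0\le f-g\le\varphi(d)\le M$.
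3. For two distinct decoys, the mixed second difference of $\varphi$ is at most $-q(1-q)^d$. That of each $P_k$ is at most $(p^2+q^2)(1-q)^d$. Since $2(p^2+q^2)\le q$, the mixed second difference of $f$ is nonpositive. For a decoy and $o_k$ it is nonpositive because $P_k$ is nonincreasing. For $o_1$ and $o_2$ it is zero. So $f$ is submodular.
4. With the tail fixed, $F$ is a convex combination of $f$ and $M+g$. With the head fixed, it is a constant plus a nonnegative multiple of $Q$. For one head and one tail candidate, its mixed second difference is the increase in $Q$ times the change in $g-f$, which is nonpositive.

Thus $F$ is monotone and submodular. Moreover $F\le M+4$, with equality on the hidden set, so $\mathrm{OPT}=644$.

**What the algorithm retains.** Fix the algorithm's random bits. Consider its run on the head with the objective $\varphi(|S|)$. This run does not depend on $(i,o_1,o_2)$. It retains $o_k$ after the group of $o_k$ with probability at most $N/n$. After $A_n$, it retains a member of $A_i\cup A_{i+1}$ with probability at most $2N/(n-1)$.

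Outside these events, the true run on the head is identical. Indeed, a query without a hidden candidate has value $\varphi(|S|)$. A query containing $o_k$ can occur only during the group of $o_k$, and contains no other hidden candidate. It then has $d_k=d$ and value $\varphi(d+1)=\varphi(|S|)$.

As in the preceding proof, each hidden tail candidate is retained with probability at most $N/n$. So, except with probability
$$\frac{(K+2)N}n+\frac{2N}{n-1}<2\cdot10^{-6},$$
the output $S$ contains no hidden candidate and misses $A_i\cup A_{i+1}$.

**The value of such an output.** Write
$$F=\tfrac12(M+f+g)+\big(Q-\tfrac12\big)(M+g-f).$$
Since $d\le2$, we have $636\le M+g-f\le640$. We apply (10) in three cases.

- *At most one decoy.* Then $f+g\le2+2(p+q)<3$, so $F(S)<321.5+640v^2$.
- *Two decoys and no member of $C_1$.* Then $f+g\le4+4(p+q)<4.11$, so $F(S)<322.055-318(v-v^2)<321.8$.
- *Two decoys and a member of $C_1$.* If the decoys lie in $A_j$ and $A_{j'}$, feasibility gives
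$$4^{-j}+4^{-j'}\le4^{-i}+4^{-i-1}+4^{-n}<4^{-(i-1)}.$$
Thus $j,j'\ge i$, and hence $j,j'>i+1$. Then $d_1=d_2=0$, so $f=4-p-q$ and $g=4-4(1-q)^2\le8q$. It follows that
$$F(S)\le322-\tfrac12(p-7q)+640v^2<322-0.006.$$

The expected output value is therefore at most
$$322-0.006+644\cdot2\cdot10^{-6}<\big(\tfrac12-5\cdot10^{-6}\big)\cdot644.$$
By averaging, some fixed package satisfies the same bound. ∎
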